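\documentclass[12pt]{article}

\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{A short proof of the finite representation of quantile sets for bivariate ordered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the result of Hamel and Kostner that a cone quantile of a bivariate data set is the intersection of finitely many halfspaces which, with two exceptions, satisfy two counting conditions. The directions for which $K$ given data points are the lowest ones form a segment, and the endpoints of these segments are the required normals. Collinear and repeated data points need no separate treatment. The correctness of the algorithms of Hamel and Kostner for quantiles and for the cone location depth is proved as well.
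\end{abstract}

\section{Introduction}

An elementary proof is presented for the finite representation of empirical cone quantiles in the plane. These sets were introduced in \cite{HK18} for data which are ordered by a convex cone. For $N$ data points and a level $p$, the quantile is an intersection of halfspaces, one for each direction in a segment. The boundary of each halfspace passes through the $K$-th lowest data point in its direction, where $K = \lceil Np \rceil$.

The main structural result of Hamel and Kostner \cite[Proposition 3.6]{HK21} states that, apart from the two ends of the segment, one only needs directions for which at least two data points are on the boundary line and at least $K+1$ are on or below it. Their proof discards one direction at a time and uses a separate rotation argument for each condition. Most of the work goes into the second condition: two lines are turned around two extremal data points, and their intersection is located by a series of estimates.

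L\"ohne and Wei{\ss}ing \cite{LW23} obtained a finite representation in any dimension by means of vector linear programming and geometric duality; their theorem does not include the counting conditions. For Tukey depth regions, finite representations can be found in \cite{PS11} and, without general position, in \cite{LLZ16}. The argument closest to the present one is that of Liu \cite[proof of Theorem 1]{Liu14}, who divides the directions into convex cones on which the $K$-th lowest point and the set of its predecessors are fixed. Transferred to cone quantiles, this yields finiteness and the first condition, but it produces directions which violate the second one (see Example \ref{Ex}).

The simplification proposed here is to fix only the \emph{set} of the $K$ lowest points, no matter which of them is the $K$-th. Membership in the halfspace is then still described by inequalities which are linear in the direction. Moreover, the set can only change if one of its points ties with a point outside, and this one tie gives both counting conditions. The subdivision itself is well known: it is induced by the normal cones of the $K$-set polytope \cite{EVW97, AW03}, and related subdivisions are used to compute zonoid regions \cite{Dyc00, MLB09}. The contribution of this note is the observation that it gives the whole result of Hamel and Kostner directly from the definitions.

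Section \ref{SecOrder} fixes the notation for the order. Section \ref{SecQuant} contains the definitions, the theorem and its complete proof. The two algorithms from \cite{HK21} are verified in Section \ref{SecAlg}, and an example follows in Section \ref{SecEx}.

\section{Vector preorders in the plane}
\label{SecOrder}

A convex cone $C \subseteq \R^2$ with $0 \in C$ defines a preorder in which $y \leq_C z$ means $z - y \in C$. The linear functions which are monotone for this preorder correspond to the elements of the dual cone $C^+ = \cb{w \in \R^2 \mid \forall z \in C \colon w^\top z \geq 0}$.

\medskip
{\bf Standing assumption.} As in \cite{HK21}, the cone $C$ is closed and $C^+$ has two linearly independent generators $v^1, v^2$. The elements of the segment
\[
B^+ = \cb{(1-s)v^1 + sv^2 \mid s \in [0,1]}
\]
are called directions. Any two different directions are linearly independent.

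\section{Empirical cone quantiles and their representation}
\label{SecQuant}

Let $\tilde X$ be a collection of $N \geq 1$ data points $x^1, \ldots, x^N \in \R^2$. Repetitions are allowed, and data points are always counted with multiplicity. The following concepts are those of \cite{HK18, HK21}.

\begin{definition}
For $w \in B^+$, the empirical lower $w$- and $C$-distribution functions are
\[
F_{\tilde X, w}(z) = \frac{1}{N}\#\cb{i \mid w^\top x^i \leq w^\top z}, \qquad
F_{\tilde X, C}(z) = \min_{w \in B^+} F_{\tilde X, w}(z).
\]
The number $N F_{\tilde X, C}(z)$ is the cone location depth of $z \in \R^2$. The $w$-quantile and the $C$-quantile at level $p$ are
\[
Q^-_{\tilde X, w}(p) = \cb{z \in \R^2 \mid F_{\tilde X, w}(z) \geq p}, \qquad
Q^-_{\tilde X, C}(p) = \cb{z \in \R^2 \mid F_{\tilde X, C}(z) \geq p}.
\]
\end{definition}

Fix $p \in (0,1]$, set $K = \lceil Np \rceil$, and let $q(w)$ be the $K$-th smallest of the numbers $w^\top x^1, \ldots, w^\top x^N$. The inequality $F_{\tilde X, w}(z) \geq p$ says that at least $K$ of these numbers do not exceed $w^\top z$. Hence
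\begin{equation}
\label{EqQ}
Q^-_{\tilde X, w}(p) = \cb{z \in \R^2 \mid q(w) \leq w^\top z}, \qquad
Q^-_{\tilde X, C}(p) = \bigcap_{w \in B^+} Q^-_{\tilde X, w}(p).
\end{equation}
The data points on the boundary of the $w$-quantile, and those on or below it, are denoted by
\[
\tilde X^=(w,p) = \{x \in \tilde X \mid w^\top x = q(w)\}, \qquad
\tilde X^\leq(w,p) = \{x \in \tilde X \mid w^\top x \leq q(w)\}.
\]

The next statement is \cite[Proposition 3.6]{HK21}. The assumption $Q^-_{\tilde X, C}(p) \notin \{\R^2, \emptyset\}$ made there is not needed.

\begin{theorem}
\label{ThmMain}
For each $p \in (0,1]$, there is a finite set $W(p) \subseteq B^+$ such that
\begin{equation}
\label{EqRep}
Q^-_{\tilde X, C}(p) = \bigcap_{w \in W(p)} Q^-_{\tilde X, w}(p)
\end{equation}
and every $w \in W(p) \setminus \{v^1, v^2\}$ satisfies
\begin{equation}
\label{EqCount}
\#\tilde X^=(w,p) \geq 2 \quad \text{and} \quad \#\tilde X^\leq(w,p) \geq \lceil Np \rceil + 1.
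\end{equation}
Even if the data have repetitions, $\tilde X^=(w,p)$ contains two different points for these $w$.
\end{theorem}

{\sc Proof.} For each $I \subseteq \{1, \ldots, N\}$ with $\#I = K$, define
\[
B_I = \cb{w \in B^+ \mid w^\top x^i \leq w^\top x^j \text{ for all } i \in I, \, j \notin I}.
\]
These sets cover $B^+$ since the data can be sorted in every direction, and
\begin{equation}
\label{EqMax}
q(w) = \max_{i \in I} w^\top x^i \quad \text{for } w \in B_I.
\end{equation}
Each nonempty $B_I$ is cut out of $B^+$ by linear inequalities, so it is a closed segment, possibly a single point. Let $W(p)$ be the finite set of the endpoints of all these segments.

Let $z$ belong to the right hand side of \eqref{EqRep}. By \eqref{EqQ} and \eqref{EqMax}, the inequalities $w^\top x^i \leq w^\top z$, $i \in I$, hold at the endpoints of $B_I$. They are linear in $w$, so they hold on all of $B_I$. Thus $q(w) \leq w^\top z$ for all $w \in B^+$, i.e., $z \in Q^-_{\tilde X, C}(p)$. The opposite inclusion is clear from \eqref{EqQ}.

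Let $w \notin \{v^1, v^2\}$ be an endpoint of $B_I$. Then $w^\top x^i = w^\top x^j$ for some $i \in I$, $j \notin I$ with $x^i \neq x^j$, since otherwise $B_I$ would extend to both sides of $w$. By \eqref{EqMax} and the definition of $B_I$, one has $w^\top x^i \leq q(w) \leq w^\top x^j$. Therefore, $\tilde X^=(w,p)$ contains $x^i$ and $x^j$, and $\tilde X^\leq(w,p)$ contains the $K+1$ data points with indices in $I \cup \{j\}$. \pend

\begin{remark}
\label{RemDim}
The theorem remains true for data in $\R^d$ and a polytope $B^+ \subseteq \R^d$, with the vertices of $B^+$ in place of $v^1, v^2$. The sets $B_I$ are then polytopes, and one reads ``vertex'' for ``endpoint'' in the proof. Indeed, a linear inequality holds on $B_I$ if it holds at its vertices. If all defining inequalities with $x^i \neq x^j$ are strict at a vertex $w$ of $B_I$, then $B_I$ and $B^+$ coincide near $w$, so $w$ is a vertex of $B^+$.
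\end{remark}

\section{Correctness of the bivariate algorithms}
\label{SecAlg}

The algorithms in this section are due to Hamel and Kostner, and the two corollaries correspond to \cite[Corollaries 4.3 and 4.10]{HK21}. Both are derived with the help of one lemma, which replaces the two rotation lemmas of that paper.

\subsection{The rotation step}

Given $w \in B^+ \setminus \{v^2\}$, list the data as $y^1, \ldots, y^N$ by increasing values of $w^\top x$, with ties broken by increasing values of $(v^2)^\top x$. Since $w$ and $v^2$ are linearly independent, only copies of the same point remain tied. Set $w(s) = (1-s)w + sv^2$. For a chosen position $k$, let $\bar s$ be the largest $s \in [0,1]$ satisfying
\begin{equation}
\label{EqRot}
w(s)^\top (y^k - y^i) \geq 0 \;\; \text{for } i < k, \qquad
w(s)^\top (y^i - y^k) \geq 0 \;\; \text{for } i > k.
\end{equation}
The rotation step replaces $w$ by $w(\bar s)$. In \cite{HK21}, only the ties involving $y^k$ are broken, which leads to the same inequalities.

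\begin{lemma}
\label{LemRot}
(a) One has $\bar s > 0$. The inequalities \eqref{EqRot} hold on $[0, \bar s]$, and those with $y^i \neq y^k$ are strict on $(0, \bar s)$.

(b) Successive rotation steps lead from $v^1$ to $v^2$ in finitely many steps, whichever positions are chosen.
\end{lemma}

{\sc Proof.} (a) The inequalities with $y^i = y^k$ hold for all $s$. By the choice of the list, each of the others reads $f(s) \geq 0$ for an affine function $f$ with $f(0) > 0$ or $f(0) = 0 < f(1)$. These functions are positive for small $s > 0$, hence $\bar s > 0$. They are nonnegative at $0$ and $\bar s$ and not identically zero, hence positive in between.

(b) By (a), each step moves strictly toward $v^2$. If $\bar s < 1$, one of the functions $f$ vanishes at $\bar s$, so $w(\bar s)$ is orthogonal to a nonzero difference of data points. Each of these finitely many differences is orthogonal to at most one direction. \pend

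\subsection{The quantile algorithm}

Start at $v^1$ and perform rotation steps with $k = K$ until $v^2$ is reached. Let $W$ consist of $v^1$, $v^2$ and those visited directions $w$ for which $\#\tilde X^\leq(w,p) \geq K+1$. Return the intersection of the halfspaces $Q^-_{\tilde X, w}(p)$, $w \in W$.

\begin{corollary}
The quantile algorithm terminates and returns $Q^-_{\tilde X, C}(p)$.
\end{corollary}

{\sc Proof.} Termination is Lemma \ref{LemRot} (b). By part (a), in each step and for $0 < s < \bar s$ one has $q(w(s)) = w(s)^\top y^K$, and $\tilde X^=(w(s),p)$ consists of copies of $y^K$. By Theorem \ref{ThmMain}, such a direction is not in $W(p)$. Thus every element of $W(p)$ is visited, and it is kept because of \eqref{EqCount}. So $W(p) \subseteq W \subseteq B^+$, and the claim follows from \eqref{EqQ} and \eqref{EqRep}. \pend

\subsection{The cone location depth algorithm}

If $z \in \R^2$ is not a data point, adding it to the data raises its cone location depth by exactly one, and this is subtracted at the end. So let $z \in \tilde X$. Start at $v^1$ and perform rotation steps until $v^2$ is reached, each time choosing for $k$ the position of the last copy of $z$ in the list. Return the smallest of these positions.

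\begin{corollary}
The cone location depth algorithm terminates and returns $N F_{\tilde X, C}(z)$.
\end{corollary}

{\sc Proof.} By Lemma \ref{LemRot} (a), a step with position $k$ satisfies $N F_{\tilde X, w(s)}(z) \geq k$ on $[0, \bar s]$, with equality on the nonempty interval $(0, \bar s)$. So $k$ is the minimum of $N F_{\tilde X, w}(z)$ over the segment of directions traversed in this step. By part (b), there are finitely many steps and their segments cover $B^+$. \pend

In particular, the additional evaluation at $v^2$ carried out in \cite{HK21} does not change the result.

\section{An example}
\label{SecEx}

\begin{example}
\label{Ex}
Let $C = \R^2_+$, $v^1 = (1,0)^\top$, $v^2 = (0,1)^\top$ and
\[
x^1 = (0,3)^\top, \quad x^2 = (3,0)^\top, \quad x^3 = (2,2)^\top, \quad p = 1/2,
\]
so that $K = 2$. In the direction $(1-s,s)^\top$, the data points have the values $3s$, $3-3s$ and $2$. The segments $B_{\{1,3\}}$, $B_{\{1,2\}}$, $B_{\{2,3\}}$ correspond to the intervals $[0,\frac13]$, $[\frac13,\frac23]$, $[\frac23,1]$, and $W(p)$ corresponds to $s \in \{0, \frac13, \frac23, 1\}$.

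At $s = \frac12$, the second lowest point changes from $x^2$ to $x^1$. A subdivision which fixes the $K$-th point therefore has an endpoint there, although only $K$ data points are on or below the boundary line. Directions of this type are the subject of the long second part of the proof in \cite{HK21}. In the proof of Theorem \ref{ThmMain}, this direction is an inner point of $B_{\{1,2\}}$ and needs no attention.

Finally, $Q^-_{\tilde X, C}(p) = x^3 + \R^2_+$. Hence, as in \cite{HK21}, the representation \eqref{EqRep} may still contain redundant halfspaces.
\end{example}

\section{Conclusions}

The finite representation of a cone quantile rests on one fact: as long as the same $K$ data points are the lowest ones, the $K$-th smallest value is their maximum. Linearity reduces each such segment of directions to its endpoints, and the tie at an endpoint supplies both counting conditions. Rotations are needed only for the computation of these endpoints. The representation does not depend on them, which is why its proof carries over to higher dimensions as in Remark \ref{RemDim}.

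\end{document}
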